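# BAHADUR OPTIMALITY OF THE MAXIMUM PRODUCT OF SPACINGS METHOD IN COMPACT MODELS AND IN TESTING UNIMODALITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* For i.i.d. samples from continuous distributions on the line, the maximum product of spacings (MPS) method is known to be consistent in every model that is compact in total variation. We first show that this assumption alone makes it optimal in the sense of large deviations. The MPS ratio test of a closed null hypothesis attains the Bahadur bound at every alternative in the model, and the MPS choice between two disjoint compact models attains the Chernoff bound. We then consider the hypothesis of a unimodal density, which is not compact. Under this hypothesis, the ratio of the $k$-modal to the unimodal maximized product is bounded by a distribution-free statistic with an explicit tail bound. For fixed $k$, the resulting test is Bahadur optimal at every $k$-modal alternative. When $k=k_n\to\infty$, it is Bahadur optimal at every continuous alternative if and only if $k_n=o(n)$.

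*Key words and phrases:* Bahadur efficiency, Chernoff information, number of modes, spacings, total variation distance, unbounded likelihood.

## 1. Introduction

The maximum product of spacings (MPS) method is due to Cheng and Amin (1983) and Ranneby (1984). Let $X_1,\dots,X_n$ be i.i.d. real observations. All distributions in our models have continuous cdf's. Put $N=n+1$, let $I_0,\dots,I_n$ be the consecutive intervals into which the sample cuts the line, and write

$$V_n(Q)=\prod_{j=0}^nQ(I_j),\qquad V_n(\mathcal P)=\sup_{Q\in\mathcal P}V_n(Q).\tag{1.1}$$

The supremum is a lower semicontinuous, hence measurable, function of the sample. We call $\hat P_n\in\mathcal P$ an *MPS estimator* if $V_n(\hat P_n)\ge e^{-n\delta_n}V_n(\mathcal P)$ for some constants $\delta_n\to0$. The *MPS ratio test* of $\mathcal P_0\subset\mathcal P$ rejects for large values of

$$\Lambda_n=V_n(\mathcal P)/V_n(\mathcal P_0).\tag{1.2}$$

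Shao (2001) proved that MPS estimators are consistent whenever $\mathcal P$ is compact in total variation. The domination conditions that Wald (1949) needed for maximum likelihood play no part. Conditions of Wald's type also enter Bahadur's (1967) theorem on the optimality of the likelihood ratio test. This suggests a question. Does the MPS method keep that optimality when domination fails, or does it keep only consistency?

To make the question precise, let

$$G_n(t)=\sup_{P\in\mathcal P_0}P(\Lambda_n\ge t),\qquad L_n=G_n(\Lambda_n),$$

so that $L_n$ is the attained level. Let $K(Q,P)=\int\log(dQ/dP)\,dQ$ be the Kullback-Leibler divergence, infinite unless $Q\ll P$, and let $K(Q,\mathcal P_0)=\inf_{P\in\mathcal P_0}K(Q,P)$. The attained levels of any sequence of test statistics satisfy

$$\limsup_{n\to\infty}\,-n^{-1}\log L_n\le K(Q,\mathcal P_0)\qquad Q\text{-a.s.}\tag{1.3}$$

(Bahadur (1967), Raghavachari (1970)). A test is *Bahadur optimal at $Q$* if $-n^{-1}\log L_n\to K(Q,\mathcal P_0)$ $Q$-a.s.

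The test (1.2) was studied by Torabi (2006), Ekström (2013) and Singh and Misra (2021). That work gives chi-square limits and local power in smooth parametric models. The closest large deviation results we know are those of Zhou and Jammalamadaka (1989). They found exact slopes of goodness-of-fit statistics based on a fixed number of spacings, with some extensions to a growing number. Tests based on grouped data can attain (1.3) without domination (Hoeffding (1965), Tusnády (1977)). The statistic (1.2) involves no grouping and is maximized over a model, so a few very short spacings can make it exponentially large. We know of no earlier large deviation theory for it.

Section 2 shows that Shao's compactness assumption is enough for Bahadur and Chernoff optimality. It also covers some noncompact models, including normal mixtures with a bounded number of components and unrestricted variances. Section 3 uses the unimodal MPS estimator of Shao and Hahn (1999) and Shao (2001) to test unimodality. There the level must be controlled over all unimodal densities at once, which requires a different argument. For other tests about modes, see Silverman (1981), Hartigan and Hartigan (1985) and Dümbgen and Walther (2008).

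## 2. General Optimality Theorems for the MPS Method

"Compact" and "closed" refer to the total variation distance $d_{TV}$. If $P,Q$ have densities $p,q$ with respect to a measure $\mu$, put

$$H_\gamma(P,Q)=\int p^{1-\gamma}q^\gamma d\mu,\qquad C(P,Q)=-\log\inf_{0<\gamma<1}H_\gamma(P,Q).$$

Thus $H_\gamma\le1$, and $C$ is the Chernoff information.

**Theorem 2.1.** *Let $\mathcal P$ be a compact family of continuous distributions.*

(1) *For every nonempty closed $\mathcal P_0\subset\mathcal P$, the MPS ratio test is Bahadur optimal at every $Q\in\mathcal P$.*

(2) *For every set of pairs $\mathcal F\subset\mathcal P\times\mathcal P$ and every MPS estimator,*

$$\limsup_{n\to\infty}\frac1n\log\sup_{P\in\mathcal P}P\{(P,\hat P_n)\in\mathcal F\}\le-\inf_{(P,Q)\in\mathcal F}C(P,Q).\tag{2.1}$$

Outer probability is understood in (2.1) if necessary. All proofs are collected in the Appendix.

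**Remark 2.1.** Let $\mathcal P$ be the union of disjoint compact families $\mathcal P_0$ and $\mathcal P_1$, and select the one containing $\hat P_n$. By (2.1), the largest error probability decays at exponential rate at least $\inf_{\mathcal P_0\times\mathcal P_1}C$. No rule does better, since the best rate for two simple hypotheses $P,Q$ is $C(P,Q)$ (Chernoff (1952)). Also, since $H_{1/2}^2\le1-d_{TV}^2$, in any compact model

$$\sup_{P\in\mathcal P}P\{d_{TV}(\hat P_n,P)\ge\epsilon\}\le(1-\epsilon^2)^{n/2}e^{o(n)},\qquad0<\epsilon<1.\tag{2.2}$$

**Remark 2.2.** Theorem 2.1(1) is false for the likelihood ratio test. The mixtures $(1-\sigma)\mathcal N(\theta,1)+\sigma\mathcal N(\mu,\sigma^4)$, with $|\theta|,|\mu|\le1$ and $0\le\sigma\le1/2$, form a compact family. The likelihood ratio statistic for the hypothesis $\mathcal N(0,1)$ is infinite once an observation falls in $[-1,1]$. Its attained level therefore tends to one under every alternative.

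Compactness can be replaced by a restriction on shape. Call a Lebesgue density *$k$-modal* if there are points $-\infty=t_0\le t_1\le\dots\le t_{2k}=\infty$ such that it is nondecreasing on $(t_{i-1},t_i)$ for odd $i$ and nonincreasing for even $i$. Let $\mathcal U_k$ be the distributions with such a density. Then $\mathcal U_1$ is the unimodal class, and $\mathcal U_k\subset\mathcal U_{k+1}$.

A family has *bounded modality* if, for each $\eta>0$, there is a $k$ such that all its members lie within total variation distance $\eta$ of $\mathcal U_k$. Each $\mathcal U_k$ is an example. So is the family of mixtures of at most $r$ members of the location-scale family of any fixed density, as one sees by approximating that density by a step function.

**Theorem 2.2.** *Let $\mathcal P$ have bounded modality, and let $\mathcal P_0\subset\mathcal P$ be nonempty.*

(1) *If $\mathcal P_0$ is compact, the MPS ratio test is Bahadur optimal at every $Q\in\mathcal P$, and (2.1) holds for every $\mathcal F\subset\mathcal P_0\times\mathcal P$.*

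(2) *The test is also Bahadur optimal at every $Q\in\mathcal P$ if $\mathcal P$ is invariant under changes of location and scale and $\mathcal P_0$ is the location-scale family of one density.*

**Remark 2.3.** Part (2) covers the test of one normal component against at most $r$, with no restriction on means or variances. Part (1) gives the bound in (2.2) for the unimodal MPS estimator at each fixed unimodal $P$, without tail or smoothness conditions.

Both theorems rest on the following inequality. For a single likelihood ratio, the $\gamma$th moment is exactly $H_\gamma^n$. The inequality says that passing to spacings and taking a supremum costs nothing on the exponential scale.

**Theorem 2.3.** *Let $\mathcal P_0$ be compact, and let $\mathcal Q$ be compact or of bounded modality. For every $\mathcal F\subset\mathcal P_0\times\mathcal Q$ and $0<\gamma<1$,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}\Big[E_P\sup_{Q:(P,Q)\in\mathcal F}\Big(\frac{V_n(Q)}{V_n(P)}\Big)^\gamma\Big]^{1/n}\le\sup_{(P,Q)\in\mathcal F}H_\gamma(P,Q),\tag{2.3}$$

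*where an empty supremum is zero.*

## 3. MPS Tests for a Unimodal Density

Fix $m\ge1$. We test for at most $m$ modes by means of

$$\Lambda_n=V_n(\mathcal U_k)/V_n(\mathcal U_m),\qquad k>m.\tag{3.1}$$

The level $L_n$ is computed over the whole of $\mathcal U_m$. For $m=1$, the denominator is the product of spacings of the unimodal MPS estimator with unknown mode.

In Section 2, null probabilities are bounded by replacing $V_n(\mathcal P_0)$ with $V_n(P)$. That step fails here. Let $P$ have density proportional to $1/x$ on $[1,e^T]$, with $T$ very large compared with $n$. With high probability the finite spacings increase in length, so some unimodal distribution gives every $I_j$ mass $1/N$. Then $n^{-1}\log\{V_n(\mathcal U_1)/V_n(P)\}$ is close to Euler's constant for large $n$. We must show that this overfitting cancels in (3.1).

### 3.1. A distribution-free bound

Call a finite sequence *$\kappa$-modal* if it can be cut into $2\kappa$ consecutive, possibly empty, runs that are alternately nondecreasing and nonincreasing, the first being nondecreasing. For a positive probability vector $D=(D_0,\dots,D_n)$, let

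$$W_\kappa(D)=\sup\Big\{\frac{\prod_jc_j}{(\sum_jc_jD_j)^N}:\ (c_0,\dots,c_n)\text{ positive and }\kappa\text{-modal}\Big\}.$$

**Theorem 3.1.** (1) *If the sample comes from $P\in\mathcal U_m$ and $D_j=P(I_j)$, then almost surely*

$$\Lambda_n\le W_{k+2m-1}(D).\tag{3.2}$$

*Here $D$ is a vector of uniform spacings, so the law of the right side does not depend on $P$.*

(2) *If $D$ is a vector of uniform spacings, then for all $n,\kappa\ge1$ and $0<\gamma<1$,*

$$E\,W_\kappa(D)^\gamma\le\{e(1+N/a)\}^a,\qquad a=2\kappa/(1-\gamma).\tag{3.3}$$

**Remark 3.1.** Quantiles of $W_{k+2m-1}$ are thus valid, possibly conservative, critical values at every sample size. For fixed $k$ and a fixed level, (3.3) gives a critical value of order $\log n$ for $\log\Lambda_n$. Comparison with a flat null is familiar in order restricted inference (Robertson, Wright and Dykstra (1988)), and Dümbgen and Walther (2008) use a pathwise comparison for local spacings statistics.

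### 3.2. Optimality and the number of modes fitted

**Theorem 3.2.** *Fix $m\ge1$, and consider the test (3.1) of $\mathcal U_m$.*

(1) *If $k>m$ is fixed, the test is Bahadur optimal at every $Q\in\mathcal U_k$.*

(2) *Suppose $k=k_n\to\infty$. The test is Bahadur optimal at every continuous $Q$ if and only if $k_n/n\to0$.*

**Remark 3.2.** The likelihood is unbounded on both $\mathcal U_m$ and $\mathcal U_k$, so the corresponding likelihood ratio statistic is undefined. Theorem 3.2 concerns fixed alternatives and makes no claim about local power.

## Appendix A. Proofs of Theorems 2.1–2.3, 3.1 and 3.2

We use the exponential representation of spacings. If the sample comes from $P$ and $S$ is an independent Gamma$(N,1)$ variable, then the $\xi_j=SP(I_j)$ are i.i.d. standard exponential with sum $S$. This representation, and the separate treatment of spacings in a set of small probability, also appear in Shao's (2001) consistency proofs.

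**Lemma A.1.** *Let $\mathcal P_0,\mathcal Q$ be as in Theorem 2.3. For each $\eta>0$ there is an $r$ with the following property. For every $(P,Q)\in\mathcal P_0\times\mathcal Q$ there are a partition of $\mathbf R$ into at most $r$ intervals, a function $c\ge0$ constant on each interval, and a union $B$ of some of the intervals, such that*

$$P(B)\le\eta,\qquad|Q-cP|(B^c)\le\eta.\tag{A.1}$$

**Proof.** For a single pair, write $Q=qP+Q_s$ with $Q_s\perp P$. Choose a finite union of intervals $B$ with $P(B)<\eta$ and $Q_s(B^c)<\eta/2$. Choose a step function $c\ge0$ with $\int|q-c|\,dP<\eta/2$. Then (A.1) holds strictly, and so it holds on a neighborhood of $(P,Q)$. A finite cover settles the case of compact $\mathcal Q$.

In the other case we may assume $\mathcal Q=\mathcal U_k$. By compactness of $\mathcal P_0$, there are a bounded interval $J$ and a number $T\ge1$ such that every $P\in\mathcal P_0$ has $P(J^c)\le\eta$ and gives mass at most $\eta/(2k)$ to each interval of length $1/T$. Let $\lambda$ be Lebesgue measure on $J$. The compact case gives $c_1$ and $B_1$, with a bounded number of pieces, such that $P(B_1)\le\eta$ and $|\lambda-c_1P|(B_1^c)\le\eta/T$.

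Let $Q$ have the $k$-modal density $g$. Apart from finitely many points, $B_2=\{g>T\}$ is a union of at most $2k$ intervals of length at most $1/T$. Let $c_2$ be $\min(g,T)$ rounded down to a multiple of $\eta/\lambda(J)$. This is a step function with a bounded number of pieces. With $B=J^c\cup B_1\cup B_2$ and $c=c_1c_2$, we get $P(B)\le3\eta$ and $|Q-cP|(B^c)\le2\eta$. Since $\eta$ is arbitrary, this suffices. ∎

**Proof of Theorem 2.3.** Let $a$ be the right side of (2.3), fix $b>a$, and write $\Gamma=\Gamma(1-\gamma)$. Choose $\epsilon\in(0,1)$ with $(a+2\epsilon)/b+3\epsilon\le1$. Then choose $A$ large, and after it $\eta$ small, so that

$$\Gamma A^{-\gamma}\epsilon^{\gamma-1}\le\epsilon,\qquad\Gamma\epsilon^{-\gamma}A^{\gamma-1}\le b,\qquad4A\eta\le\epsilon,\qquad\eta^\gamma\le\epsilon.$$

Let $(P,Q)\in\mathcal F$, and take $c$ and $B$ from Lemma A.1. Since $\int_{B^c}c\,dP\le2$, we may add to $B$ the pieces where $c>1/\eta$ and still have $P(B)\le3\eta$. On $B^c$, let $d$ be $c^\gamma$ rounded up to a multiple of $\epsilon$. Its values lie in a finite set that does not depend on $(P,Q)$. If $q$ is the density of the part of $Q$ absolutely continuous with respect to $P$, then $c^\gamma\le q^\gamma+|q-c|^\gamma$. Jensen's inequality gives

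$$\int_{B^c}d\,dP\le H_\gamma(P,Q)+\eta^\gamma+\epsilon\le a+2\epsilon.\tag{A.2}$$

Put $\alpha_j=SQ(I_j)$, so that $V_n(Q)/V_n(P)=\prod_j\alpha_j/\xi_j$. To each index $j$ we attach a penalty $\pi_j$ and a function $f_j$.

(a) Suppose $I_j$ lies in one piece outside $B$, on which the step functions take the values $c$ and $d$. With $v_j=(\alpha_j-c\xi_j)^+$, put

$$\pi_j=(\epsilon+d/b)\xi_j+Av_j,\qquad f_j(x)=\{d+(Ax)^{-\gamma}\}e^{-(\epsilon+d/b)x}.$$

(b) If $I_j$ lies in one piece of $B$, put $\pi_j=A\xi_j+\epsilon\alpha_j$ and $f_j(x)=(\epsilon x)^{-\gamma}e^{-Ax}$.

(c) For the remaining indices, fewer than $r$ in number, put $\pi_j=\epsilon\xi_j+\epsilon\alpha_j$ and $f_j(x)=(\epsilon x)^{-\gamma}e^{-\epsilon x}$.

Since $(u+v)^\gamma\le u^\gamma+v^\gamma$ and $u^\gamma e^{-u}\le1$, we have $(\alpha_j/\xi_j)^\gamma e^{-\pi_j}\le f_j(\xi_j)$ in each case. By (A.1) and (A.2),

$$\sum_j\pi_j\le S\{2\epsilon+(a+2\epsilon)/b+4A\eta\}\le S.$$

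Therefore

$$\{V_n(Q)/V_n(P)\}^\gamma\le e^S\prod_jf_j(\xi_j).\tag{A.3}$$

The integral of $f_j$ over $(0,\infty)$ is at most $b+\epsilon$ in cases (a) and (b), and equals $\Gamma/\epsilon$ in case (c).

The sequence $(f_0,\dots,f_n)$ depends on $Q$ and on the sample. However, its entries come from a fixed finite set, it is constant on each of at most $2r$ consecutive stretches, and fewer than $r$ entries are of type (c). There are $O(N^{2r})$ such sequences. Bound the supremum over $Q$ in (A.3) by the sum over all of them. The factor $e^S$ cancels the joint density of the $\xi_j$. Hence the expectation in (2.3) is $O(N^{2r})(b+\epsilon)^N$, uniformly in $P$. Let $\epsilon\downarrow0$ and then $b\downarrow a$. ∎

**Lemma A.2.** *Let $\mathcal P_0$ be compact, or $\mathcal U_m$, or the location-scale family of a density. Let $Q$ be continuous and $0<x<K(Q,\mathcal P_0)$.*

(1) *There is a partition of $\mathbf R$ into intervals $A_1,\dots,A_r$, each of $Q$-mass $1/r$, such that*

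$$\frac1r\sum_{l=1}^r\log\frac1{rP(A_l)}>x\quad\text{for all }P\in\mathcal P_0.\tag{A.4}$$

(2) *$Q$-almost surely, $V_n(Q)\ge e^{nx}V_n(\mathcal P_0)$ for all large $n$.*

**Proof.** Suppose (1) fails. For each $r$, take a partition into intervals of $Q$-mass $1/r$ and a $P_r\in\mathcal P_0$ violating (A.4). Put $Q_r=r^{-1}\sum_lP_r(\cdot\mid A_l)$. Then $K(Q_r,P_r)\le x$ and $Q_r\to Q$ weakly. Along a subsequence, $P_r$ converges weakly on $[-\infty,\infty]$ to some $P_\infty$. Since $K$ is jointly lower semicontinuous for weak convergence (Posner (1975)), $K(Q,P_\infty)\le x$.

The nonatomic part of $P_\infty$ has the form $wP$, with $P\in\mathcal P_0$ and $0\le w\le1$. This is clear for a compact family. For a location-scale family, $P_\infty$ is either a member or purely atomic. For $\mathcal U_m$, pass to a subsequence along which the points $t_i$ converge. On compact intervals avoiding their limits, the densities are eventually monotone and uniformly bounded. Helly's theorem gives a limit function with the same pattern of monotonicity, and it is the density of $P_\infty$ away from the limits of the $t_i$.

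As $Q$ has no atoms, $K(Q,P_\infty)=K(Q,P)-\log w>x$. This contradiction proves (1).

For (2), apply (1) with some $x'\in(x,K(Q,\mathcal P_0))$. Let $Z$ be the closure of the set of vectors $(P(A_l))_{l\le r}$, $P\in\mathcal P_0$. As $\gamma\downarrow0$, the continuous, extended real functions

$$z\mapsto-\gamma^{-1}\log\Big\{r^{-1}\sum_l(rz_l)^\gamma\Big\}$$

increase to $-r^{-1}\sum_l\log(rz_l)$, which is at least $x'$ on $Z$. Since $Z$ is compact, one of these functions has minimum over $Z$ greater than $x$. By Hölder's inequality, $H_\gamma(Q,P)\le r^{-1}\sum_l\{rP(A_l)\}^\gamma$. So for that $\gamma$,

$$\sup_{P\in\mathcal P_0}H_\gamma(Q,P)<e^{-\gamma x}.$$

Apply Theorem 2.3 to $\{Q\}\times\mathcal P_0$. By Markov's inequality, $Q\{V_n(\mathcal P_0)>e^{-nx}V_n(Q)\}$ decays exponentially. The Borel-Cantelli lemma gives (2). ∎

**Proof of Theorems 2.1 and 2.2.** For $P\in\mathcal P_0$ we have $\Lambda_n\le V_n(\mathcal P)/V_n(P)$. If $\mathcal P_0$ is compact, use Theorem 2.3, the bound $H_\gamma\le1$ and Markov's inequality, and let $\gamma\uparrow1$. This gives

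$$\limsup_{n\to\infty}n^{-1}\log G_n(e^{nx})\le-x,\qquad x>0.\tag{A.5}$$

In Theorem 2.2(2), the law of $\Lambda_n$ is the same for all $P\in\mathcal P_0$. Applying the argument to a single $P$ again gives (A.5).

Let $Q\in\mathcal P$ and $0<x<K(Q,\mathcal P_0)$. By Lemma A.2(2), $Q$-a.s. we eventually have $\Lambda_n\ge e^{nx}$, and so $L_n\le G_n(e^{nx})$. Now (A.5) and (1.3) give Bahadur optimality. If $K(Q,\mathcal P_0)=0$, it follows from (1.3) and $L_n\le1$.

To prove (2.1), let $0<x<\inf_{\mathcal F}C$ and let $M\ge4$ be an integer. For each pair in $\mathcal F$, the function $\gamma\mapsto-\log H_\gamma(P,Q)$ is nonnegative and concave on $(0,1)$, or identically infinite, and it exceeds $x$ somewhere. It is therefore at least $(1-2/M)x$ at one of the points $1/M,\dots,(M-1)/M$. Split $\mathcal F$ into $M-1$ parts accordingly.

If $(P,\hat P_n)$ lies in one of these parts, then $V_n(Q)/V_n(P)\ge e^{-n\delta_n}$ for some pair $(P,Q)$ in that part. By Theorem 2.3, this has probability at most $\exp\{-n(1-2/M)x+o(n)\}$, uniformly in $P$. Sum over the parts, and let $M\to\infty$ and $x\uparrow\inf_{\mathcal F}C$. ∎

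We next record two facts about sequences.

First, a sequence is $k$-modal exactly when it has no subsequence $y_1>y_2<y_3>\dots<y_{2k+1}$. In such a zigzag, induction shows that $y_i$ must lie in run $i$ or later. Conversely, if $2k$ successive maximal runs do not exhaust the sequence, their last entries and the next entry form a zigzag. It follows that the averages of a $k$-modal density over consecutive bounded intervals are $k$-modal. Indeed, a zigzag of averages would give a zigzag of values of the density, at points other than the $t_i$.

Second, cutting a run in two and treating the parts as separate runs costs one extra pair of runs. Hence rescaling everything after a given place raises the modality by at most one, and changing one entry raises it by at most two.

**Proof of Theorem 3.1.** (1) Fix $Q\in\mathcal U_k$ with $V_n(Q)>0$. Let $l_j$ be the length of $I_j$ for $0<j<n$, and put $l_0=l_n=T$. Define

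$$p_j=ND_j/l_j,\qquad q_j=NQ(I_j)/l_j.$$

For $T$ large enough, $p$ is $m$-modal and $q$ is $k$-modal. Fix their runs, each with its prescribed direction. Call a nonempty intersection of a run of $p$ with a run of $q$ a *block*.

Define a positive sequence $u$ as follows. On a block where the two directions differ, let $u_j=p_j$. On a block where they agree, let $u_j$ be the point nearest to $q_j$ in the interval $[\min p,\max p]$, the extremes being taken over the block.

On each block, $u$ is monotone in the direction of $p$ and stays between the extremes of $p$. Hence $u$ is monotone on each run of $p$, and so it is $m$-modal.

Put $c_j=q_j/u_j$. On each block, $c$ is monotone in the direction of $q$. The blocks arise from the runs of $q$ by at most $2m-1$ cuts, so $c$ is $(k+2m-1)$-modal. Moreover,

$$(c_j-1)(u_j-p_j)\ge0\quad\text{for all }j.\tag{A.6}$$

This is trivial where the directions differ. Where they agree, $c_j>1$ forces $u_j=\max p$, and $c_j<1$ forces $u_j=\min p$.

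Let $U=\sum_ju_jl_j$ and $s=\sum_jc_jD_j$. By (A.6),

$$N-U=\sum_j(c_j-1)u_jl_j\ge\sum_j(c_j-1)p_jl_j=N(s-1).$$

Thus $U/N\le2-s\le1/s$. Let $P'$ have density $u_j/U$ on $I_j$, where the two unbounded intervals are shortened to their parts of length $T$ next to the sample. Then $P'\in\mathcal U_m$, and

$$\frac{V_n(Q)}{V_n(\mathcal U_m)}\le\frac{V_n(Q)}{V_n(P')}=\Big(\frac UN\Big)^N\prod_jc_j\le s^{-N}\prod_jc_j\le W_{k+2m-1}(D).$$

(2) Let $h(x)=x-1-\log x\ge0$, and define

$$\Psi_\kappa(\xi)=\max_c\sum_j\{\log c_j-(c_j-1)\xi_j\},$$

the maximum being over positive $\kappa$-modal sequences. Optimizing over a common factor of the $c_j$ gives

$$\Psi_\kappa(\xi)=\log W_\kappa(\xi/S)+Nh(S/N).\tag{A.7}$$

So it is enough to bound $E\exp(\gamma\Psi_\kappa)$. We use the cyclic permutation argument of Sparre Andersen (1954) and Spitzer (1956).

Let $Y_L$ be the corresponding maximum over nondecreasing sequences of length $L$. Put $e_L=E\exp(\gamma Y_L)$ and $e_0=1$. The maximizer is constant on maximal stretches, of lengths $l_1,\dots,l_b$, say. On a stretch of length $l$ where the $\xi_j$ sum to $T$, its value is $l/T$, and the stretch contributes $lh(T/l)$. The means $T/l$ therefore decrease strictly from one stretch to the next. Lowering $c$ slightly on an initial part of a stretch is feasible, so every initial mean within the stretch is at most $T/l$.

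Given $T$, this last event has probability $1/l$, because almost surely exactly one cyclic shift has the property. Also, among the $b!$ orderings of $b$ independent stretches, exactly one has decreasing means. Summing over the possible lengths gives

$$e_L\le\sum_b\frac1{b!}\sum_{l_1+\dots+l_b=L}\ \prod_{i=1}^b\frac{\nu_{l_i}}{l_i},\qquad\nu_l=Ee^{\gamma lh(T/l)},$$

where $T$ is Gamma$(l,1)$. Put $\theta=1/(1-\gamma)$ and $\phi(y)=\Gamma(y+1)e^yy^{-y}$. Direct integration gives $\nu_l=\theta\phi(l/\theta)/\phi(l)$. The function $\phi$ is increasing, since $\Gamma'(y+1)/\Gamma(y+1)>\log y$. Hence $\nu_l\le\theta$, and $e_L$ is at most the coefficient of $z^L$ in

$$\exp\Big(\theta\sum_{l\ge1}z^l/l\Big)=(1-z)^{-\theta}.$$

By reversal, the same bound holds for nonincreasing sequences. Summing over the lengths of the $2\kappa$ runs bounds $E\exp(\gamma\Psi_\kappa)$ by the coefficient of $z^N$ in $(1-z)^{-a}$. That coefficient is at most $z^{-N}(1-z)^{-a}$ for every $z\in(0,1)$. The choice $z=N/(N+a)$ gives (3.3). ∎

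**Proof of Theorem 3.2.** If $k=o(n)$, the right side of (3.3) with $\kappa=k+2m-1$ is $e^{o(n)}$ for each $\gamma<1$. So Theorem 3.1 gives (A.5) for $\mathcal P_0=\mathcal U_m$. Part (1) now follows from Lemma A.2(2) and (1.3), as before.

*Sufficiency in (2).* Let $Q$ be continuous and $0<x<K(Q,\mathcal U_m)$. Take the partition in (A.4), and let $n_l$ be the number of intervals $I_j$ contained in $A_l$. Then $n_l/n\to1/r$ $Q$-a.s. For large $n$, every $P\in\mathcal U_m$ with $V_n(P)>0$ gives positive mass to each $A_l$.

For such a $P$, multiply its density on $A_l$ by $1/\{rP(A_l)\}\ge1/r$. This gives a distribution $P'\in\mathcal U_{m+r}$, which lies in $\mathcal U_{k_n}$ for large $n$. By (A.4),

$$\log\frac{V_n(P')}{V_n(P)}\ge\sum_ln_l\log\frac1{P(A_l)}-N\log r\ge r(x+\log r)\min_ln_l-N\log r.$$

The last expression is $nx+o(n)$ and does not depend on $P$. Hence $\liminf n^{-1}\log\Lambda_n\ge x$ almost surely. Together with (A.5) and (1.3), this proves optimality.

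*Necessity in (2).* Suppose $k=k_n\ge\delta N$ along a subsequence, where $\delta>0$, and restrict attention to that subsequence. We show that under the null, $\log\Lambda_n$ can be raised by $\epsilon N$ at a cost of only $O(\epsilon^2N)$ in log probability. Put

$$k_0=4m+4,\qquad\kappa=k+k_0,\qquad\beta=5+5/\delta.$$

Let $\epsilon>0$ be small, depending only on $m$ and $\delta$. Let $\mu_n$ be a median of $\log W_\kappa$ for uniform spacings.

Let $B_j$ be i.i.d. Bernoulli$(\epsilon)$ variables independent of $\xi$. Put $\xi_j'=\xi_je^{-\beta B_j}$ and $S'=\sum_j\xi_j'$. Since $Eh(\xi_0)$ is Euler's constant, which is less than one, the following hold with probability tending to one:

$$\sum_jh(\xi_j)\le N,\qquad\sum_jB_j\le2\epsilon N,\qquad h(S'/N)\le\epsilon,$$

$$\sum_jB_j\{\beta-\xi_j-h(\xi_j)\}\ge(\beta-2)\epsilon N.$$

Work on this event, and let $c$ attain $\Psi_\kappa(\xi)$. Its $j$th term is at most $h(\xi_j)$. Put $w=\lceil4\epsilon N\rceil+k_0+1$. For large $n$, the $\kappa$ pairs of runs of $c$ contain at least $\delta/(5\epsilon)$ disjoint groups of $w$ consecutive pairs. One group contributes at most $5\epsilon N/\delta$. Replace $c$ by 1 on that group. The result is $(k-\lceil4\epsilon N\rceil)$-modal.

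Now set $c_j=e^\beta$ wherever $B_j=1$. The new sequence is $k$-modal, and each changed term, evaluated at $\xi_j'$, is at least $\beta-\xi_j$. Therefore

$$\Psi_k(\xi')\ge\Psi_\kappa(\xi)-5\epsilon N/\delta+(\beta-2)\epsilon N=\Psi_\kappa(\xi)+3\epsilon N.$$

By (A.7), $\log W_k(\xi'/S')\ge\mu_n+2\epsilon N$ with probability at least $1/3$ for large $n$.

The density of $\xi_j'$ with respect to the standard exponential law has second moment at most $1+\epsilon^2e^\beta$ under that law. By the Cauchy-Schwarz inequality, uniform spacings $D$ satisfy

$$\Pr\{\log W_k(D)\ge\mu_n+2\epsilon N\}\ge\tfrac19\exp(-\epsilon^2e^\beta N).\tag{A.8}$$

Let $P_0\in\mathcal U_m$ be uniform on $[0,1]$. For a sample from $P_0$, step densities show that $V_n(\mathcal U_k)/V_n(P_0)\ge W_k(D)$. Averaging over the interior spacings, and allowing two arbitrary end entries, gives $V_n(\mathcal U_m)/V_n(P_0)\le W_{m+2}(D)$. By (3.3) with $\gamma=1/2$, the event $\log W_{m+2}\ge\epsilon N$ has probability at most $e^{-\epsilon N/2+o(N)}$. This is negligible compared with (A.8) when $\epsilon e^\beta<1/4$. So for large $n$,

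$$G_n(e^{\mu_n+\epsilon N})\ge\tfrac1{10}\exp(-\epsilon^2e^\beta N).\tag{A.9}$$

Finally, divide $[0,1]$ into $2m+2$ equal cells. Let $Q$ have density $1+\sqrt{\epsilon/2}$ on the odd cells and $1-\sqrt{\epsilon/2}$ on the even cells. The cell masses of any $P\in\mathcal U_m$ contain no zigzag of length $2m+1$. Hence $d_{TV}(Q,P)\ge\sqrt{\epsilon/2}/(2m+2)$, and Pinsker's inequality gives

$$K(Q,\mathcal U_m)\ge\epsilon/(2m+2)^2.\tag{A.10}$$

Let the sample come from $Q$. For any $Q'\in\mathcal U_k$, the sequence $Q'(I_j)/Q(I_j)$ is $\kappa$-modal. Indeed, each of the $2m+1$ interior jumps of the density of $Q$ adds at most two to the modality, and each end entry adds at most one. Thus

$$\Lambda_n\le W_\kappa\big(Q(I_0),\dots,Q(I_n)\big)\,V_n(Q)/V_n(P_0).$$

All but at most $2m+1$ of the ratios $Q(I_j)/P_0(I_j)$ equal the density of $Q$ on the corresponding cell, and the others are bounded above and away from zero. By the law of large numbers, $n^{-1}\log\{V_n(Q)/V_n(P_0)\}\to K(Q,P_0)\le\epsilon/2$. So for large $n$, $\log\Lambda_n\le\mu_n+\epsilon N$ with probability at least $1/3$.

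On that event, (A.9) gives $-n^{-1}\log L_n\le2\epsilon^2e^\beta$. For small $\epsilon$, this is strictly less than the right side of (A.10). The test is therefore not Bahadur optimal at $Q$. ∎
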